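# Structure Learning with Side Information: When Two Unlearnable Graphs Can Be Learned Together

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Ising models that share a subgraph provide side information about each other. In the worst case, this is worth no more than doubling the sample size. This paper asks for which pairs it is worth more, and answers the question for zero-field ferromagnets at every temperature, with no bound on the degrees. Each model has blocks of vertices whose spins almost always agree, and its samples reveal the total coupling between every two blocks. Joint learning thus becomes reconstruction from two families of sums. When the edge weights are unknown, a coupling is hard to estimate exactly when it lies on a cycle of a network built from pairwise correlations. The resulting necessary and sufficient sample sizes agree up to squaring and polynomial factors, and a polynomial-time decoder achieves the sufficient one. In particular, two graphs that each require $e^{\Omega(\sqrt p)}$ samples can be jointly learnable in polynomial time. When all edges have one known weight, we give a corresponding characterization and show that side information creates a computational gap: some pairs are determined by polynomially many samples, yet recovering them is NP-hard. Finally, the criterion for unknown weights fails for three graphs.

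## 1 Introduction

A graphical model records the direct interactions among a collection of random variables, and structure learning seeks to recover these interactions from samples. Often one system is observed under several conditions, and part of its structure is common to all of them. Sihag and Tajer [2019] model this by two ferromagnetic Ising models whose graphs coincide on a known set of vertices. They bound the worst-case number of samples needed to recover both graphs.

A worst-case analysis cannot show a large benefit from the second graph. The two graphs may be identical, so a joint decoder using $n$ samples from each yields a single-graph decoder using $2n$ samples. For a particular pair, however, the two models may conceal different features of their common subgraph. This suggests the following question.

> *If neither graph can be learned from its own samples, when can the two be learned together?*

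### 1.1 Related Work

For a single graph, information-theoretic bounds are given by Santhanam and Wainwright [2012], Tandon et al. [2014], and Scarlett and Cevher [2016]. Their lower bounds use the fact that almost perfectly correlated spins conceal edges. Our necessary conditions rest on the same idea, and our examples create such correlations through many common neighbors, as in Bento and Montanari [2011].

Efficient algorithms are given by Vuffray et al. [2016] and Klivans and Meka [2017]. Their sample bounds, like the sufficient condition of Sihag and Tajer [2019], are exponential in the maximum neighborhood weight. Gaitonde and Mossel [2023] and Chandrasekaran and Klivans [2024] go beyond this restriction for spin glasses and related ensembles. The distribution itself can always be estimated from polynomially many samples [Devroye et al., 2020], but this need not determine the edges. For several related Ising models, Xie and Honorio [2022] and Kim and Park [2026] analyze pooled logistic regressions. We know of no earlier characterization of joint recovery for models that cannot be learned separately.

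Deciding which entries of a table are determined by its row and column sums is a classical problem about alternating cycles [Ryser, 1957, Gusfield, 1988]. Reconstruction from three projections is known to be much harder [Gardner et al., 1999]. We borrow this combinatorics. Our task is to prove that it governs Ising models.

The main probabilistic input comes from the proof of a conjecture of Kozma and Nitzan [2024], obtained by AI systems and presented by Blanc-Renaudie [2026] and Gouéré [2026]. We use its extension to the random-cluster model by Jiang et al. [2026].

### 1.2 Contributions

We prove that the samples of any zero-field ferromagnet determine the total coupling between any two of its blocks, however strongly the spins inside the blocks are correlated (Lemma 5). From this we derive necessary and sufficient conditions for every pair of graphs, with known or unknown weights (Theorems 1–3).

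We then establish two limits. In the model of Sihag and Tajer [2019], joint recovery can be NP-hard when maximum likelihood (ML) decoding needs only polynomially many samples (Theorem 4). The decoder here sees the full samples, in contrast to hardness results based on sufficient statistics [Montanari, 2015]. With three graphs, a coupling can be determined by the block totals and still need superpolynomially many samples (Theorem 5).

## 2 Graph Model

Let $V=\{1,\dots,p\}$ and fix $\lambda>0$. For $i\in\{1,2\}$, the graph $\mathcal G_i=(V,E_i)$ has couplings $\theta_i^{uv}\in[0,\lambda]$, and $E_i$ is the set of pairs with nonzero coupling. A sample $\mathbf X_i\in\{-1,1\}^p$ has distribution

$$f_{\theta_i}(x)=\frac1{Z(\theta_i)}\exp\Big(\sum_{\{u,v\}}\theta_i^{uv}x^ux^v\Big).\tag{1}$$

The *separation* of distinct vertices $u,v$ in $\mathcal G_i$ is

$$\rho_i(u,v)\triangleq 1-\mathbb E[X_i^uX_i^v]=2\,\mathbb P(X_i^u\ne X_i^v)\in(0,1].\tag{2}$$

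The constants $c_0,c_1,\dots$ are absolute. Asymptotic notation may hide dependence on $\lambda$, and $\tilde O$ also hides logarithms. In computational statements, $\lambda$ is rational.

## 3 Joint Structure Learning with Side Information

### 3.1 Graph Similarity Model

The two graphs have equal couplings inside a known set $V_c\subseteq V$. Vertices outside $V_c$ are called *private*. We call each free parameter a *slot*. There is one shared slot for every pair inside $V_c$, and there are two private slots, one per graph, for every other pair. The set $\mathcal S$ of slots has at most $p^2$ elements.

**Definition 1.** *The class with known weights is $\mathcal I\triangleq\{0,\lambda\}^{\mathcal S}$. The class with unknown weights is $\mathcal W\triangleq[0,\lambda]^{\mathcal S}$.*

The class $\mathcal I$ consists of the $\eta$-similar pairs of Sihag and Tajer [2019], with $\eta=|V_c|/p$. The next definitions refer to a true pair $\theta\in\mathcal W$ and a *scale* $t\in(0,1]$.

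**Definition 2.** *Join $u$ and $v$ whenever $\rho_i(u,v)\le t$. The resulting connected components are the blocks of $\mathcal G_i$. For two distinct blocks $A,B$, the slots carrying the couplings $\theta_i^{uv}$ with $u\in A$, $v\in B$ form a cell of $\mathcal G_i$.*

**Definition 3.** *A switch is a vector $\sigma\in\{-1,0,1\}^{\mathcal S}$ whose sum over every cell of either graph is zero. The ambiguity of a slot $s$ is*

$$\Delta_s(t)\triangleq\max\{\alpha\ge0:\ \theta+\alpha\sigma\in\mathcal W\text{ for some switch }\sigma\text{ with }\sigma_s\ne0\},\tag{3}$$

*with $\Delta_s(t)=0$ if there is no such switch.*

Ambiguities can be read from a *cell network*. Its nodes are the cells of both graphs and one ground node. Each slot is an arc from its cell in $\mathcal G_1$ to its cell in $\mathcal G_2$, with the ground node replacing a missing cell. Switches are exactly the circulations with values in $\{-1,0,1\}$.

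For $\theta\in\mathcal I$, reverse the arcs of the slots that are edges. Then $\Delta_s(t)=\lambda$ if $s$ lies on a directed cycle, loops included, and $\Delta_s(t)=0$ otherwise.

With known weights, a switch must move whole edges, and this may break a block apart. The relevant notion is then the following.

**Definition 4.** *A $t$-twin of $\theta\in\mathcal I$ is a pair $\theta'\in\mathcal I\setminus\{\theta\}$ that has the same sum as $\theta$ on every cell and satisfies $\rho_i'(u,v)\le4t$ whenever $\rho_i(u,v)\le t$.*

### 3.2 Recovery Criterion and Figure of Merit

A decoder receives $n$ independent samples from each graph. It knows $V_c$ and $\lambda$, but not the blocks or the scale. We write $\ell$ for the log-likelihood of all $2n$ samples.

In $\mathcal W$, we measure the error $|\hat\theta_s-\theta_s|$ of each slot. In $\mathcal I$, we use

$$\operatorname{dist}(\theta,\hat\theta)\triangleq\max_i|E_i\triangle\hat E_i|,$$

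and recovery with distortion $d$ means $\operatorname{dist}(\theta,\hat\theta)\le d$.

Our bounds concern individual pairs. A sufficient condition describes one fixed decoder at the pair $\theta$. A necessary condition applies to every decoder that succeeds both at $\theta$ and at a specified alternative.

## 4 Sample Complexity: Main Results

Table 1 summarizes the results for a constant error probability. We have not optimized the powers of $p$.

Table 1: Sample sizes at scale $t$. The first row takes $\theta\in\mathcal I$ and $\varepsilon\le\min\{\lambda,p^{-2}\}/2$.

| Task | Obstruction | Necessary if present | Sufficient if absent | Computation if absent |
|---|---|---|---|---|
| One slot within $\varepsilon$, class $\mathcal W$ | Directed cycle through the slot | $\Omega(1/(pt))$ | $\tilde O(p^{11}/(\varepsilon t)^2)$ | Polynomial time |
| Exact recovery, class $\mathcal I$ | A $t$-twin | $\Omega(1/(pt))$ | $O(p^7/t^2)$ | NP-hard, even for constant $t$ |

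### 4.1 Sufficient Conditions

**Theorem 1** (Class $\mathcal W$). *Let $\theta\in\mathcal W$, $\delta\in(0,1)$, and $L\triangleq p^2\log(1+2np^2\lambda)+\log(e/\delta)$. With probability at least $1-\delta$, every $\hat\theta\in\mathcal W$ with $\ell(\hat\theta)\ge\max_{\mathcal W}\ell-1$ satisfies*

$$|\hat\theta_s-\theta_s|\le p^2\Delta_s(t)+c_1(1+\lambda)\frac{p^{9/2}}{t}\sqrt{\frac Ln}\tag{4}$$

*for all slots $s$ and all scales $t$. A randomized algorithm finds such a $\hat\theta$ with probability at least $1-\delta$ in time polynomial in $p$, $n$, and $\log(1/\delta)$.*

The bound holds slot by slot, so a coupling on no cycle is learned even if most other couplings are not. If $\theta\in\mathcal I$ has no directed cycle at scale $t$, rounding $\hat\theta$ recovers both graphs from $\tilde O(p^{11}/t^2)$ samples.

**Theorem 2** (Class $\mathcal I$). *Suppose that every $t$-twin of $\theta\in\mathcal I$ is within distance $d$ of $\theta$. The ML decoder over $\mathcal I$ achieves distortion $d$ with probability at least $1-\delta$ whenever*

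$$n\ge c_2\max\{1,\lambda^{-2}\}\,\frac{p^5\big(p^2+\log(1/\delta)\big)}{t^2}.\tag{5}$$

*In particular, it recovers $\theta$ exactly if there is no $t$-twin.*

### 4.2 Necessary Conditions

**Theorem 3** (Classes $\mathcal W$ and $\mathcal I$). *In each of the following cases, a decoder that succeeds with probability at least $2/3$ under both $\theta$ and $\theta'$ needs*

$$n\ge\frac1{12pt}.\tag{6}$$

1. *$\theta\in\mathcal W$, $\alpha\triangleq\min\{\Delta_s(t),p^{-2}\}>0$, and $\theta'=\theta+\alpha\sigma$ for a switch attaining (3). Success means estimating slot $s$ with error less than $\alpha/2$.*
2. *$\theta\in\mathcal I$, and $\theta'$ is a $t$-twin with $\operatorname{dist}(\theta,\theta')>2d$. Success means recovery with distortion $d$.*

For $\theta\in\mathcal I$, let $t_s$ be the smallest scale at which $s$ lies on a directed cycle. This scale exists and is positive: at $t=1$ every arc is a loop, while for small $t$ every cell is a single slot. Theorem 3 at scale $t_s$ and Theorem 1 at scale $t_s/2$ give the following.

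**Corollary 1** (Cycle Criterion). *Let $\theta\in\mathcal I$ and $0<\varepsilon\le\min\{\lambda,p^{-2}\}/2$. In the class $\mathcal W$, the sample complexity of estimating $\theta_s$ with error less than $\varepsilon$ lies between*

$$\frac1{12p\,t_s}\qquad\text{and}\qquad\tilde O\Big(\frac{p^{11}}{\varepsilon^2t_s^2}\Big).$$

### 4.3 Computational Limits and More Than Two Graphs

A pair may have directed cycles but no twin. Theorem 2 then guarantees exact recovery, while Theorem 1 does not. This difference is inherent.

**Theorem 4** (Computational Gap). *Fix $\lambda>0$ and $\kappa\in(0,1)$. There is a family $\mathcal F$ of pairs with known weights and $O(p)$ edges such that:*

1. *The ML decoder over $\mathcal I$ recovers every pair in $\mathcal F$ exactly, with probability at least $2/3$, from $O(p^7)$ samples.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized decoder running in time polynomial in $p$ recovers every pair in $\mathcal F$ with distortion $p^{1-\kappa}$ and probability at least $2/3$. This holds even if it knows the number of edges in each graph and in the shared subgraph.*

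For exact recovery, the gap is caused by the side information. If a single graph has smallest separation $t$, toggling the corresponding pair changes its distribution by $O(t)$ in total variation, so $\Omega(1/t)$ samples are needed. At scale $t/2$ all its cells are single slots, so Theorem 1 recovers it in time polynomial in $p/t$.

Slots, blocks, and cells are defined in the same way for three graphs that agree on $V_c$. Theorem 1 does not extend to them.

**Theorem 5** (Three Graphs). *Fix $\lambda>0$. There is a constant $t_0>0$ and, for infinitely many $p$, a triple $\theta$ with couplings in $[0,\lambda]$ and a shared slot $s$ such that:*

1. *The cell sums at scale $t_0$ determine $\theta_s$.*
2. *For another such triple $\theta'$, estimating slot $s$ with error less than $\lambda/4$ and probability at least $2/3$ under both triples requires $e^{\Omega(\sqrt p)}$ samples.*

## 5 Examples

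Let $m$ be large. To *tie* $u$ and $v$ in $\mathcal G_i$, add $m$ new private vertices, each joined to $u$ and $v$ in $\mathcal G_i$ with coupling $\lambda$ and isolated in every other graph. Put

$$\epsilon_m\triangleq(1-\tanh^4\lambda)^m,\qquad t_0\triangleq e^{-8\lambda}/5.$$

We use two elementary estimates, justified in Appendix A.2.

- **(E1)** If $m$ edge-disjoint paths of length at most four, with all couplings $\lambda$, join $u$ to $v$, then $\rho(u,v)\le\epsilon_m$.
- **(E2)** If deleting at most four edges disconnects $u$ from $v$, then $\rho(u,v)\ge5t_0$.

**Example 1** (Learnable only together). Let $V_c=\{h,y_0,\dots,y_{2m}\}$, and join $h$ to every $y_j$ with $j$ odd. For $1\le j\le m$, tie $y_{2j-1}$ to $y_{2j}$ in $\mathcal G_1$, and tie $y_{2j-2}$ to $y_{2j-1}$ in $\mathcal G_2$. Then $p=\Theta(m^2)$. By (E1) and (E2), the blocks at scale $t_0$ are the tied pairs and singletons.

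In either graph, a shared edge $hy_j$ can be moved to the tied partner of $y_j$. By Lemma 6, this changes that graph's distribution by at most $p\epsilon_m$. Hence neither graph alone locates any of the shared edges from $e^{o(\sqrt p)}$ samples.

Now use both graphs. A cell of $\mathcal G_1$ shows that $hy_0$ is absent. A cell of $\mathcal G_2$ then shows that $hy_1$ is present, a cell of $\mathcal G_1$ shows that $hy_2$ is absent, and so on. Every remaining slot lies in a cell consisting only of edges or only of non-edges. Thus all ambiguities vanish, and Theorem 1 recovers both graphs in polynomial time.

**Example 2** (The square is needed). Let $V_c=\{u,u',v,v'\}$, with shared edges $uv$ and $u'v'$. Tie $u$ to $u'$ and $v$ to $v'$ in both graphs. Summing out the private spins gives a factor $\tau=(\cosh2\lambda)^{-m}$ for each tied pair that disagrees. The smallest separation is therefore $\Theta(\tau)$. So at some scale $t=\Theta(\tau)$, all cells are single slots and there is no twin.

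Replacing the shared edges by $uv'$ and $u'v$ changes the exponent in (1) by $-\lambda(x^u-x^{u'})(x^v-x^{v'})$. This vanishes outside an event of probability $O(\tau^2)$ under both models. Hence $\Omega(t^{-2})$ samples are needed, and the power of $t$ in Theorems 1 and 2 is optimal.

For $\lambda\ge1$, this lower bound exceeds $\zeta^2\operatorname{poly}(p)$, where $\log\zeta=\lambda(m+1)$ is the maximum neighborhood weight. The power of $\zeta$ in Theorem 1 of Sihag and Tajer [2019] is therefore too small as stated. We do not use that theorem.

## 6 Conclusion

A second graph helps by revealing different sums of the same couplings. For two graphs with unknown weights, a cycle criterion describes what these sums determine, and an efficient decoder recovers it. Knowing the weights makes further pairs learnable, but recovering those pairs can be NP-hard. Our characterizations hold up to squaring and polynomial factors. Sharper powers of $p$, external fields, and a criterion for three graphs with unknown weights remain open.

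# A Proofs of Sufficient Conditions

We show that the decoded distributions are close to the true ones, and then that close distributions have close cell sums. Write $H^2(f,f')\triangleq\sum_x(\sqrt{f(x)}-\sqrt{f'(x)})^2$.

## A.1 Large Deviations Bound

The following lemma is standard.

**Lemma 1.** *With probability at least $1-\delta$, every $\hat\theta\in\mathcal W$ with $\ell(\hat\theta)\ge\ell(\theta)-1$ satisfies $H^2(f_{\theta_i},f_{\hat\theta_i})\le5L/n$ for both $i$. If $\hat\theta$ is restricted to $\mathcal I$, the same holds with the bound $2(p^2+\log(e/\delta))/n$.*

*Proof.* For a fixed $\vartheta$, Markov's inequality applied to $e^{(\ell(\vartheta)-\ell(\theta))/2}$ gives

$$\mathbb P[\ell(\vartheta)\ge\ell(\theta)-2]\le\exp\Big(1-\frac n2\sum_iH^2(f_{\theta_i},f_{\vartheta_i})\Big).\tag{7}$$

A union bound over $|\mathcal I|\le2^{p^2}$ pairs proves the second claim.

For the first, round each coordinate of $\hat\theta$ down to a multiple of $1/(2np^2)$, obtaining $\vartheta$. Every log-probability changes by at most $1/(2n)$. Thus $\ell(\vartheta)\ge\ell(\theta)-2$. Also $H^2(f_{\hat\theta_i},f_{\vartheta_i})\le1/(2n)$, since $H^2$ is at most the KL divergence.

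There are at most $(1+2np^2\lambda)^{p^2}$ grid points. By (7), with probability at least $1-\delta$, all those with $\ell(\vartheta)\ge\ell(\theta)-2$ satisfy $H^2(f_{\theta_i},f_{\vartheta_i})\le2L/n$. The triangle inequality for $H$ finishes the proof. $\square$

## A.2 Random-Cluster Representation

In A.2 and A.3 we consider one graph and drop the index $i$. Let $\phi$ be its random-cluster measure, with cluster weight $2$ and edge parameters $1-e^{-2\theta^{uv}}$. Let $\mathcal C$ be the random partition of $V$ into open clusters, and let $C_u$ be the cluster of $u$. We use three standard facts [Grimmett, 2006, Chapters 1 and 3].

1. Giving the clusters independent uniform signs produces a sample from $f_\theta$. In particular, $\rho(u,v)=\phi(u\nleftrightarrow v)$.
2. Given $C\in\mathcal C$, the configuration on $V\setminus C$ follows the random-cluster measure $\phi^C$ of the induced graph. This measure is stochastically dominated by $\phi$, so its separations satisfy $\rho^C\ge\rho$.
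3. Given all other edges, $uv$ is open with probability between $\tanh\theta^{uv}$ and $1-e^{-2\theta^{uv}}$.

Fact 3 compares $\phi$ with independent percolation in both directions, which gives (E1) and (E2).

For a list $v_1,\dots,v_k$ of distinct vertices, define

$$D_j\triangleq\{v_j\nleftrightarrow\{v_1,\dots,v_{j-1}\}\},\qquad r_j\triangleq\phi(D_j)>0,\qquad K_{lj}\triangleq\phi(v_l\leftrightarrow v_j\mid D_j).$$

The matrix $K$ is lower triangular with unit diagonal. Write $K^{-1}=I-\Gamma$. Row $j$ of $\Gamma$ depends only on $v_1,\dots,v_j$.

**Lemma 2** (Jiang et al., 2026, Proposition 2). *The entries of $\Gamma$ are nonnegative. For every $j$ and every vertex $b$,*

$$\sum_{l<j}\Gamma_{jl}=1-r_j,\qquad\phi(v_j\leftrightarrow b)\ge\sum_{l<j}\Gamma_{jl}\,\phi(v_l\leftrightarrow b).$$

This is their proposition for the list $v_1,\dots,v_j$ and the increasing cluster function $\mathbf 1\{b\in C\}$.

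We now choose the order. The next lemma plays the role that the pendant-pair theorem of Mader [1973] plays for minimum cuts.

**Lemma 3.** *Every nonempty $T\subseteq V$ has an ordering such that, for all $j$,*

$$R_j\triangleq r_j+\sum_{l<j}\Gamma_{jl}\,\rho(v_l,v_j)\le j\,r_j.\tag{8}$$

*Proof.* We use induction on $|T|$. The case $|T|=1$ is immediate. For each $o\in T$, order $T\setminus\{o\}$ by the induction hypothesis and place $o$ last. Denote the last row of the resulting $\Gamma$ by $(P_{ov})_{v\in T}$, with $P_{oo}=0$. Denote the last values of $r$ and $R$ by $r_o$ and $R_o$. It suffices to find $o$ with $R_o\le|T|r_o$.

Let $\Sigma_{uv}=\phi(u\leftrightarrow v)$ for $u,v\in T$, and put $W=(I-P)\Sigma$. By Lemma 2, $W$ is entrywise nonnegative, and

$$W_{oo}=1-\sum_vP_{ov}\big(1-\rho(v,o)\big)=R_o.$$

The row sums of $P$ are $1-r_o<1$. Hence $N=(I-P)^{-1}=\sum_{k\ge0}P^k$ is nonnegative.

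Fix $u\in T$. From $\Sigma=NW$ we get $N_{uo}R_o\le\Sigma_{uo}\le1$. From $(I-P)\mathbf 1=(r_o)_{o\in T}$ we get

$$1=\sum_{o\in T}N_{uo}r_o\le\sum_{o\in T}\frac{r_o}{R_o}.$$

Some term of the last sum is at least $1/|T|$. $\square$

**Lemma 4.** *Suppose that $g:V\to\mathbb R$ satisfies $|g(u)|\le\Lambda$ and $|g(u)-g(v)|\le\Lambda\rho(u,v)$ for all $u\ne v$. There is a function $w$ on nonempty vertex sets such that*

$$g(u)=\mathbb E\,w(C_u)\ \text{ for all }u,\qquad|w|\le p\Lambda,\qquad\mathbb E\sum_{C\in\mathcal C}|w(C)|\le2p\|g\|_\infty.$$

*Proof.* Order $V$ as in Lemma 3 and put $\beta=K^{-1}g$. By Lemma 2,

$$\beta_j=r_jg(v_j)+\sum_{l<j}\Gamma_{jl}\big(g(v_j)-g(v_l)\big).$$

Hence $|\beta_j|\le\Lambda R_j\le p\Lambda r_j$, and also $|\beta_j|\le2\|g\|_\infty$.

Set $w(C)=\beta_j/r_j$, where $v_j$ is the first vertex of $C$. The first vertex of $C_{v_l}$ is $v_j$ exactly on the event $\{v_l\leftrightarrow v_j\}\cap D_j$. Therefore

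$$\mathbb E\,w(C_{v_l})=\sum_jK_{lj}\beta_j=g(v_l),\qquad\mathbb E\sum_{C\in\mathcal C}|w(C)|=\sum_j|\beta_j|.\qquad\square$$

## A.3 Stability of Cell Sums

**Lemma 5.** *Let $\theta,\theta'$ be two models on $V$ with couplings in $[0,\lambda]$. Put $a=\theta'-\theta$, and write $a(A,B)=\sum_{u\in A,v\in B}a^{uv}$ for disjoint sets $A,B$. If $A$ and $B$ are distinct blocks of $\theta$ at scale $t$, then*

$$|a(A,B)|\le c_0(\chi+\lambda\chi^2),\qquad\text{where }\ \chi\triangleq\frac{p^{5/2}H(f_\theta,f_{\theta'})}{t}.\tag{9}$$

*Proof.* All expectations refer to $\theta$.

*Step 1: sums between clusters.* Let $Q^2=\sum_{\{C,C'\}}a(C,C')^2$, over unordered pairs of distinct clusters, and let $F=\log(f_{\theta'}/f_\theta)$. Given $\mathcal C$, the variable $F(\mathbf X)$ is a polynomial of degree at most two in the cluster signs. Its nonconstant coefficients are the numbers $a(C,C')$, so its second moment is at least $Q^2$.

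By Bonami's lemma [O'Donnell, 2014, Chapter 9], its fourth moment is at most $81$ times the square of its second moment. The Paley–Zygmund inequality then gives $\mathbb P(F^2\ge Q^2/2\mid\mathcal C)\ge1/324$. Since $H^2=\mathbb E(e^{F/2}-1)^2$ and $|e^{F/2}-1|\ge(1-e^{-1/2})\min\{1,|F|\}$, we obtain

$$\nu\triangleq\mathbb E\min\{1,Q^2\}\le c_3H^2.\tag{10}$$

*Step 2: expressing the cell sum through clusters.* The function $\mathbf 1_A$ satisfies the hypothesis of Lemma 4 with $\Lambda=1/t$. Let $w$ be the resulting function. As $A$ and $B$ are disjoint,

$$a(A,B)=\sum_{u\in B}\sum_{v\ne u}a^{uv}\big(\mathbf 1_A(v)-\mathbf 1_A(u)\big)=\mathbb E\sum_{u\in B}\sum_{v\ne u}a^{uv}\big(w(C_v)-w(C_u)\big).$$

Terms with $C_u=C_v$ vanish. Grouping the others by $C=C_v$ and using Fact 2 gives

$$a(A,B)=\sum_C\phi(C\in\mathcal C)\sum_{u\notin C}a(C,\{u\})\,g_C(u),\tag{11}$$

where, for $u\in V\setminus C$,

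$$g_C(u)\triangleq\mathbf 1_B(u)\big(w(C)-\mathbb E^Cw(C_u)\big).$$

We check the hypothesis of Lemma 4 for $g_C$ under $\phi^C$. First, $|g_C|\le2p/t$. If $u,v\in B$, then $w(C_u)=w(C_v)$ whenever $u\leftrightarrow v$, so

$$|g_C(u)-g_C(v)|\le(2p/t)\,\rho^C(u,v).$$

If exactly one of $u,v$ lies in $B$, the difference is at most $2p/t$, while $\rho^C(u,v)\ge\rho(u,v)>t$. If neither lies in $B$, the difference is zero. Thus the hypothesis holds with $\Lambda=2p/t^2$.

Lemma 4 gives $w_C$ with $g_C(u)=\mathbb E^Cw_C(C_u)$ and $|w_C|\le2p^2/t^2$. Substituting in (11),

$$a(A,B)=\mathbb E\sum_{C\ne C'}w_C(C')\,a(C,C'),\tag{12}$$

where the sum is over ordered pairs of clusters.

*Step 3: size of the weights.* By the definition of $g_C$,

$$\|g_C\|_\infty\le\mathbb E\Big[\sum_{C''\in\mathcal C}|w(C'')|\ \Big|\ C\in\mathcal C\Big].$$

The last bound of Lemma 4, used for $w_C$ and then for $w$, gives

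$$\mathbb E\sum_{C\ne C'}|w_C(C')|\le2p\,\mathbb E\Big[|\mathcal C|\sum_{C''\in\mathcal C}|w(C'')|\Big]\le4p^3.$$

Hence $\mathbb E\sum_{C\ne C'}w_C(C')^2\le8p^5/t^2$.

By Cauchy–Schwarz, the event $\{Q\le1\}$ contributes at most $4p^{5/2}\sqrt\nu/t$ to (12) in absolute value. The event $\{Q>1\}$ has probability at most $\nu$, and always $\sum_{C\ne C'}|a(C,C')|\le\lambda p^2$. Its contribution is therefore at most $2\lambda p^4\nu/t^2$. Now (10) gives (9). $\square$

## A.4 Proof of Theorem 1

Work on the event of Lemma 1. Fix $s$ and $t$, and put $a=\hat\theta-\theta$ and $\chi=p^{5/2}\sqrt{5L/n}/t$. If $\chi>1$, then (4) follows from $|a_s|\le\lambda$. Otherwise, since there are at most $p^2$ cells, Lemma 5 gives

$$U\triangleq\sum_{\text{cells }S}\Big|\sum_{s'\in S}a_{s'}\Big|\le c_0(1+\lambda)p^2\chi.$$

Regard $a$ as a flow in the cell network. Its imbalance at a cell is, up to sign, its sum over that cell. Its imbalance at the ground node is at most $U$ in absolute value. Thus the positive imbalances total at most $U$.

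By flow decomposition, $a$ is a sum of simple path flows of total weight at most $U$ and at most $|\mathcal S|$ simple cycle flows. All of these traverse each arc in the direction given by the sign of $a$.

A cycle flow has the form $\alpha\sigma$ for a switch $\sigma$, and $\theta+\alpha\sigma$ lies coordinatewise between $\theta$ and $\hat\theta$. If the cycle passes through $s$, it follows that $\alpha\le\Delta_s(t)$. Hence $|a_s|\le p^2\Delta_s(t)+U$, which proves (4).

For the running time, we use the standard passage from counting to optimization [cf. Singh and Vishnoi, 2014]. The function $\ell/n$ is concave on the box $\mathcal W$, with partial derivatives bounded by $4$. For nonnegative couplings, Jerrum and Sinclair [1993] approximate $\log Z$ within $\varepsilon^2$ in randomized time polynomial in $p$ and $1/\varepsilon$. The second derivatives of $\log Z$ are at most $1$. Forward differences with step $\varepsilon$ therefore give each partial derivative of $\ell/n$ within $6\varepsilon$.

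After $T$ steps of projected gradient ascent with these gradients, the averaged iterate is within $O(p^2/\sqrt T+p^2\varepsilon)$ of the maximum of $\ell/n$. Polynomial values of $T$ and $1/\varepsilon$ make this at most $1/n$. Taking medians of repeated estimates makes the total failure probability at most $\delta$. $\square$

## A.5 Proof of Theorem 2

Let $\hat\theta$ be the ML estimate. By Lemma 1 and (5), with probability at least $1-\delta$ both graphs satisfy $\chi\le c_4\min\{1,\lambda\}$ in (9). Here $c_4$ can be made arbitrarily small by increasing $c_2$.

By Lemma 5, every cell sum of $\hat\theta-\theta$ is then less than $\lambda$ in absolute value. These sums are multiples of $\lambda$, so they vanish.

Moreover, the square root of the probability of any event changes by at most $H$. Hence $\rho_i(u,v)\le t$ implies

$$\sqrt{\hat\rho_i(u,v)}\le\sqrt t+\sqrt2\,H(f_{\theta_i},f_{\hat\theta_i})\le2\sqrt t.$$

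Thus $\hat\theta$ is either $\theta$ or a $t$-twin of $\theta$. $\square$

# B Proofs of Necessary Conditions

## B.1 Two-Point Bound and Proof of Theorem 3

**Lemma 6.** *Suppose that two models have the same total coupling between every two parts of a partition of $V$. Let $\mathcal E$ be the event that the spins are constant on each part. The models have the same conditional distribution given $\mathcal E$, and their total variation distance is at most the larger of their probabilities of $\mathcal E^c$.*

*Proof.* On $\mathcal E$, the two exponents in (1) differ by a constant. So the conditional distributions agree, and the two distributions have common mass at least $\min\{f(\mathcal E),f'(\mathcal E)\}$. $\square$

In case 1 of Theorem 3, each exponent changes by at most $\alpha p^2/2\le1/2$. Thus $f_{\theta_i'}\le e f_{\theta_i}$ and $\rho_i'\le e\rho_i$. In both cases, then, the cell sums agree and $\rho_i(u,v)\le t$ implies $\rho_i'(u,v)\le4t$.

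Span each block by pairs of separation at most $t$. A union bound shows that, under either model, the spins fail to be constant on the blocks with probability at most $2pt$. By Lemma 6, the distributions of all $2n$ samples are within $4npt$ in total variation. The two success events are disjoint, so this distance must be at least $1/3$. This gives (6). $\square$

## B.2 Ensemble Construction and Proof of Theorem 4

Take a CNF formula with $M$ nonempty clauses and $m$ literal occurrences, in which every variable occurs. We may assume that $m$ is large. Fix an integer $b>2/\kappa$ and put $R=m^b$. Ties use $m$ private vertices, as in Section 5.

*Construction.* Create shared vertices $h_0,\dots,h_M$, called hubs. For each variable $x$, form a cyclic word $(\pi_j)$ of hubs as follows. For each occurrence of $x$ in a clause $k$, append $R$ copies of the triple

$$(h_k,h_0,h_0)\ \text{ if the literal is negated},\qquad(h_0,h_0,h_k)\ \text{ otherwise}.$$

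Positions are read cyclically, and different variables have disjoint sets of positions. For an assignment $z$, define $\theta(z)\in\mathcal I$ by the following rules.

1. For each position $j$ of the word of $x$, create shared vertices $y_j^0,y_j^1$, and add the shared edge from $\pi_j$ to $y_j^{z_x}$.
2. In $\mathcal G_2$, tie the pair $\{y_j^0,y_j^1\}$.
3. In $\mathcal G_1$, tie the pair $Y_j\triangleq\{y_j^0,y_{j+1}^1\}$.
4. For each triple, at positions $j,j+1,j+2$, add a private vertex joined in $\mathcal G_1$ to all four vertices of $Y_j\cup Y_{j+1}$.

There are $p=\Theta(m^{b+2})$ vertices and $O(p)$ edges, and the edge counts do not depend on $z$. By the choice of $b$, we have $R\ge p^{1-\kappa}$. Let $\mathcal F$ consist of the pairs $\theta(z)$ for which $z$ is the unique satisfying assignment of its formula.

*Clauses.* In $\mathcal G_1$, the pair $Y_j$ has exactly one edge to a hub, namely $\pi_{j+z_x}$. The vertex added in rule 4 therefore links $\pi_{j+z_x}$ to $\pi_{j+1+z_x}$. These two hubs are $h_k$ and $h_0$ if the literal is true, and both equal $h_0$ otherwise. Every other component of $\mathcal G_1$ minus the hubs is attached to at most one hub.

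So a satisfied clause $k$ gives at least $R\ge m$ edge-disjoint paths of length four from $h_k$ to $h_0$. An unsatisfied clause leaves these hubs disconnected. By (E1),

$$\rho_1(h_k,h_0)\le\epsilon_m\ \text{ if }z\text{ satisfies clause }k,\qquad\rho_1(h_k,h_0)=1\ \text{ otherwise}.\tag{13}$$

*Blocks.* Let $z$ satisfy the formula. We claim that the blocks at scale $t_0$ are as follows.

- In $\mathcal G_1$: the set of all hubs, the pairs $Y_j$, and the private singletons.
- In $\mathcal G_2$: the pairs $\{y_j^0,y_j^1\}$, and singletons for all other vertices.

By (E1) and (13), each listed set is spanned by pairs of separation at most $\epsilon_m\le t_0$. Different listed sets are separated by (E2). Indeed, a private vertex has degree at most four, a tied pair together with its $m$ tie vertices has at most three outgoing edges, and distinct hubs are disconnected in $\mathcal G_2$.

*Part 1.* Let $\theta(z)\in\mathcal F$, and let $\theta'\in\mathcal I$ have the same cell sums. A private vertex is adjacent to all or none of each other block, so every private slot is determined. Every pair of hubs, and every pair of $y$-vertices, lies in a cell with sum zero in at least one graph. These slots are determined too.

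The cells of $\mathcal G_2$ force $\{y_j^0,y_j^1\}$ to have exactly one edge to $\pi_j$ and none to other hubs. Let $y_j^{e_j}$ be the endpoint of that edge in $\theta'$. The cell of $\mathcal G_1$ between the hubs and $Y_j$ gives

$$\mathbf 1\{e_j=0\}+\mathbf 1\{e_{j+1}=1\}=1.$$

Hence $e_j=e_{j+1}$ around each word, and $\theta'=\theta(z')$ for some assignment $z'$.

If $\theta'$ were a $t_0$-twin, then $\rho_1'(h_k,h_0)\le4t_0<1$ for every clause $k$. By (13), $z'$ would satisfy the formula, forcing $z'=z$. So there is no twin, and Theorem 2 at the constant scale $t_0$ proves part 1.

*Part 2.* We simulate samples without knowing $z$. Contract the listed sets in each graph, adding parallel couplings. The contracted models do not depend on $z$. The second is a forest, and the first becomes a forest once the spin of the contracted hub set is fixed by a fair coin. Both can therefore be sampled in polynomial time, with error $2^{-m}$, by dynamic programming.

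For a satisfying $z$, a contracted model is the true model conditioned on an event of probability at least $1-p\epsilon_m$. Since $p$ is polynomial in $m$, polynomially many simulated samples are within $o(1)$ of true samples in total variation.

Suppose that a polynomial-time decoder as in part 2 exists. Given a formula, run the decoder on simulated samples. Set each $\hat z_x$ to the majority of the decoded edge indicators of $\pi_jy_j^1$ over the word of $x$. Accept if $\hat z$ satisfies the formula.

An unsatisfiable formula is never accepted. If the formula has a unique satisfying assignment $z$, then with probability at least $2/3-o(1)$ at most $R$ shared slots are decoded wrongly. Each word has at least $3R$ positions, so in that case $\hat z=z$.

This distinguishes uniquely satisfiable formulas from unsatisfiable ones in randomized polynomial time with one-sided error. By Valiant and Vazirani [1986], such an algorithm implies $\mathrm{NP}=\mathrm{RP}$. $\square$

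## B.3 Ensemble Construction and Proof of Theorem 5

Let $V_c$ consist of $h$ and the vertices $u_j^k$, for $0\le j\le m$ and $1\le k\le6$. Join $h$ to every $u_j^k$ with coupling $\lambda/2$. In each graph, tie consecutive members of each of the following sets.

- In $\mathcal G_1$: $\{u_j^1,u_j^2\}$, $\{u_j^3,u_j^4\}$, and $\{u_j^5,u_j^6\}$, for all $j$.
- In $\mathcal G_2$: $\{u_j^2,u_j^3\}$, $\{u_j^4,u_j^5\}$, and $\{u_j^6,u_j^1\}$, for all $j$.
- In $\mathcal G_3$: $\{u_j^1,u_j^3,u_{j+1}^6\}$ and $\{u_j^2,u_j^4,u_{j+1}^5\}$ for $j<m$, together with $\{u_m^1,u_m^2,u_m^3,u_m^4\}$.

Then $p=\Theta(m^2)$. For large $m$, (E1) and (E2) show that the blocks at scale $t_0$ are these sets and singletons. Let $s$ be the slot $hu_m^2$.

*Part 1.* Consider a change of couplings that preserves all cell sums, and let $\xi_j^k$ be the change at $hu_j^k$. The cells at $h$ in $\mathcal G_1$ and $\mathcal G_2$ give $\xi_j^k=(-1)^k\xi_j$ for some numbers $\xi_j$. The three-element blocks of $\mathcal G_3$ give $\xi_{j+1}=2\xi_j$. The singleton blocks $\{u_0^5\}$ and $\{u_0^6\}$ of $\mathcal G_3$ give $\xi_0=0$. Hence $\xi_m=0$, and $\theta_s$ is determined.

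*Part 2.* Define $\theta'$ by the changes $\xi_j^k=(-1)^k2^{j-m}\lambda/2$. Its couplings lie in $[0,\lambda]$, and $\theta'_s-\theta_s=\lambda/2$. All cell sums are preserved except those at $hu_0^5$ and $hu_0^6$ in $\mathcal G_3$. Restoring these two couplings in $\mathcal G_3$ changes its exponent by at most $\lambda2^{-m}$, and hence its distribution by at most $2\lambda2^{-m}$ in total variation.

The ties are unchanged, so (E1) applies to all these models. By Lemma 6, each of the three distributions changes by at most

$$p\epsilon_m+2\lambda2^{-m}=e^{-\Omega(m)}.$$

An estimator with error less than $\lambda/4$ distinguishes $\theta$ from $\theta'$. It therefore needs $e^{\Omega(m)}=e^{\Omega(\sqrt p)}$ samples. $\square$
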